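# Reaching the egalitarian allocation of a network game with linearly many transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the profit of a combinatorial exchange is shared by means of a network, the maximum flows induce the core payments of a convex game. One of these payments is the egalitarian allocation. We ask how many bilateral transfers are needed to reach it from a given core payment if no intermediate payment may leave the core. For every game whose core consists of the flow values of maximum flows on $n$ sink edges, we show that $O(n)$ transfers from richer to poorer players suffice, independently of the size and the capacities of the network. The classical bound for moving inside the core of a convex game is quadratic. We also construct profit sharing graphs that need $4(n-3)/3$ such transfers, whereas $n-1$ suffice if the core may be left. Our bound is therefore optimal up to a constant factor.

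## 1 Introduction

Once the winning bids of a combinatorial exchange are fixed, the profit of each trade has to be divided among the contracts involved. Heller and Krumke [12] model this by a *profit sharing graph*, whose maximum flows induce core payments. They use almost equal flows to compute the *egalitarian allocation* (EA) of Dutta and Ray [6]. To prove that the EA has the smallest deviation value, they pass between core payments by a finite sequence of *shifts*, each of which lowers one entry and raises another.

It is natural to ask how long such a sequence has to be. Suppose that the profit has already been paid out and that the players want to reach the EA by bilateral transfers. Each transfer should reduce inequality. No transfer should leave the core, since some coalition would then prefer to quit before the process is complete.

Without the core condition, $n-1$ transfers suffice for $n$ players, as in the classical theory of majorization (cf. [11]). With it, the best published bound we know is $\lfloor n^2/4\rfloor$ shifts, which holds between any two core payments of a convex game (cf. [8, Section 3.3]). Related questions have been studied for circuit walks in polyhedra, where steps are usually required to be maximal. Borgwardt et al. [2] proved hardness results for short sign-compatible walks, and Natura [17] gave a strongly polynomial bound on the circuit diameter.

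We prove that $O(n)$ shifts suffice between any two core payments of a game given by the maximum flows of a network. Every payment changes monotonically along the sequence. If the target is the EA, every shift goes from a richer to a poorer player. We also show that, for profit sharing graphs, the constant in this bound cannot be smaller than $4/3$.

The difficulty is that, near a vertex of the core, every feasible shift may move only about a $1/n^2$ fraction of the money. Our sequence first carries out a part of the redistribution with a constant fraction of the players left out. This creates enough room for rerouting to bring in each missing player with a bounded number of shifts. A sparsifier of Jambulapati, Reis and Tian [13] then completes the step. The main work lies in choosing the players to leave out.

Section 2 collects the definitions and the known results that we need. In Section 3 we construct short walks for weighted bipartite graphs. Section 4 applies them to profit sharing and contains the lower bound. Open questions follow in Section 5.

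## 2 Preliminaries

For $z\in\mathbb R^N$ and $S\subseteq N$ we write $z(S)=\sum_{i\in S}z_i$. The unit vectors are denoted by $e_i$ and the indicator vector of $S$ by $1_S$.

### 2.1 Game Theory

The *core* of a game $(N,v)$ consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S\subseteq N$.

Let $G$ be a directed network with finite non-negative capacities, a source $s$, and a sink $t$ without outgoing edges. We identify the set $N$ of the $n$ players with the edges entering $t$. A maximum flow *induces* the payment vector of its values on these edges. Let $v(S)$ be the smallest total payment to $S$ over all maximum flows. We call $(N,v)$ the *network game* of $G$. It is convex, and its core is exactly the set of induced payment vectors (cf. [16, 8]).

In a *profit sharing graph*, the source supplies one node for each trade with the profit of this trade. That node passes the profit on to the selling and the buying contract in any proportion, and each contract has one edge to the sink. Here $v(S)$ is the total profit of the trades with both contracts in $S$. Further capacities, as in [12], are covered by our upper bound, since it holds for all networks.

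We use the following description of the EA of a convex game (cf. [6, 7]).

**(EA)** The EA is the unique core payment $a$ such that $a(T)=v(T)$ holds for every set of the form $T=\{i: a_i\ge\lambda\}$.

### 2.2 Shifts and Almost Equal Flows

A *shift* of amount $\theta>0$ from $i$ to $j\ne i$ replaces $z$ by $z+\theta(e_j-e_i)$. It is *equalizing* if $z_i-\theta\ge z_j+\theta$. A *walk* is a sequence of vectors, each obtained from its predecessor by a shift. Its *length* is the number of shifts. It is *monotone* if no player both gives and receives.

An equalizing shift neither raises the largest entry nor lowers the smallest one. Thus, a walk of equalizing shifts in the core corresponds to a sequence of almost equal maximum flows, with homologous edge set $N$, whose deviation values do not increase.

### 2.3 Plans and Cuts

Let $A,B\subseteq N$ be disjoint. A *plan* is a matrix $W\in\mathbb R_{\ge0}^{A\times B}$. We regard it as a weighted bipartite graph whose edges are the pairs with $W_{ij}>0$. Its *order* is the number of non-isolated nodes. We write $\Gamma(i)$ for the set of neighbors of $i$, and $\operatorname{cut}_W(S)$ for the weight of the edges with exactly one end in $S$. For $R\subseteq A$, the plan $W[R]$ keeps only the edges incident to $R$.

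For $X\in\mathbb R^{A\times B}$, define
$$\partial X=\sum_{i,j}X_{ij}(e_j-e_i),\qquad Z(W)=\{\partial X: 0\le X\le W\}.$$
Here $\le$ is meant entrywise, while $\preceq$ will denote the semidefinite order. A *$W$-walk* only uses shifts from $i\in A$ to $j\in B$ with $W_{ij}>0$. In particular, it is monotone.

We need two known results.

**Theorem 2.1 (Routing, [9]).** *Let $W$ be a plan. If $|z(S)|\le\operatorname{cut}_W(S)$ for all $S\subseteq N$, then $z=\partial F$ for some $F$ with $-W\le F\le W$.*

**Theorem 2.2 (Sparsification, [13, Theorem 2]).** *There is a constant $c_0\ge1$ with the following property. For every plan $W$ of order $k$ there is a plan $Y$, supported on at most $c_0k$ edges of $W$, such that $\partial Y=\partial W$ and $\operatorname{cut}_Y(S)\le2\operatorname{cut}_W(S)$ for all $S$.*

The cited theorem provides a spectral sparsifier with the same weighted degrees, which for a plan means $\partial Y=\partial W$. Lau, Wang and Zhou [14] compute such a sparsifier in deterministic polynomial time.

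The *Laplacian* $L_W$ is the symmetric matrix with $\varphi^\top L_W\varphi=\sum_{i,j}W_{ij}(\varphi_i-\varphi_j)^2$. For effective resistances and random spanning trees we refer to [15]. A *random spanning forest* consists of one spanning tree in each component and is chosen with probability proportional to the product of its edge weights.

## 3 Construction of Short Walks

Our aim is a $W$-walk of linear length from $0$ to $\partial W$ inside the enlarged set $Z(2W)$. The factor $2$ will be removed in Section 4. We first show how to finish once a fixed fraction of every edge has been used.

**Lemma 3.1.** *Let $W$ be a plan of order $k$, let $0<\varepsilon\le1$, and let $\varepsilon W\le X\le W$. Then there is a $W$-walk from $\partial X$ to $\partial W$ in $Z(2W)$ of length at most $\lceil2/\varepsilon\rceil c_0k$.*

*Proof.* Apply Theorem 2.2 to $W-X$ to obtain $Y$, and put $r=\lceil2/\varepsilon\rceil$. We perform $r$ rounds. In each round we shift $Y_{ij}/r$ along every edge $(i,j)$ of $Y$.

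After $q$ rounds we are at $\partial X_q$, where $X_q=X+\frac qr(W-X)$ satisfies $\varepsilon W\le X_q\le W$. Every point of the next round has the form $\partial X_q+z$ with
$$|z(S)|\le \operatorname{cut}_Y(S)/r\le\varepsilon\operatorname{cut}_W(S)\qquad\text{for all }S.$$
By Theorem 2.1, $z=\partial F$ with $-\varepsilon W\le F\le\varepsilon W$. Since $0\le X_q+F\le2W$, the point lies in $Z(2W)$. ∎

To reach such a point $\partial X$, we want to serve all neighbors of a node by a few shifts. The next lemma divides the neighbors of many nodes into a few groups that are well connected through the rest of the graph. Its proof combines the leave-one-out argument of Cohen et al. [4] with the determinant identity behind volume sampling [5].

**Lemma 3.2 (Groups).** *Let $W$ be a plan of order $k$ without isolated nodes, and let $|A|\ge|B|$. There are disjoint sets $R,D\subseteq A$ with $|D|\ge k/16$ and, for every $i\in D$, a non-empty set $J_i\subseteq\Gamma(i)$ such that*
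$$|J_i|\le32\qquad\text{and}\qquad\sum_{j\in\Gamma(i)}W_{ij}\min_{h\in J_i}\rho(j,h)\le256 .$$
*Here $\rho$ is the effective resistance in $W[R]$, with $\rho=\infty$ between different components.*

*Proof.* Choose $R\subseteq A$ uniformly at random. For $i\in A$, let $\tau_i$ be the expected degree of $i$ in the random spanning forest of $W[R\cup\{i\}]$. Each edge of $W[R]$ has exactly one end in $R$, so $\sum_{i\in R}\tau_i\le k$. Since $\tau_i$ depends only on $R\setminus\{i\}$, we get
$$\mathbb E\sum_{i\in A\setminus R}\tau_i=\mathbb E\sum_{i\in R}\tau_i\le k.$$
Let $D=\{i\in A\setminus R:\tau_i\le8\}$. Then $\mathbb E|D|\ge|A|/2-k/8\ge k/8$. As $|D|\le k$, we have $|D|\ge k/16$ with probability at least $1/16$. Fix such a set $R$.

Now fix $i\in D$. Let $Q$ be the set of nodes other than $i$ in the component of $i$ in $W[R\cup\{i\}]$. It is a union of components of $W[R]$. For $J\subseteq\Gamma(i)$, let $\Delta(J)$ be the principal minor of $L_{W[R]}$ on $Q\setminus J$. By the matrix-tree theorem, $\Delta(J)$ is the total weight of the forests on $Q$ in which each tree contains exactly one node of $J$. Hence, the set of neighbors of $i$ in the random spanning forest equals $J$ with probability
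$$p(J)\ \propto\ \Delta(J)\prod_{j\in J}W_{ij}.$$

Suppose that $p(J)>0$ and $j\in\Gamma(i)\setminus J$. By Cramer's rule, the effective resistance between $j$ and the set $J$ is $\rho(j,J)=\Delta(J\cup\{j\})/\Delta(J)$. Thus,
$$p(J)\,W_{ij}\,\rho(j,J)=p(J\cup\{j\}).$$
We sum this over $J$ and $j$. Each set $J'$ occurs at most $|J'|$ times on the right. With $\rho(j,J)=0$ for $j\in J$, we obtain
$$\mathbb E\sum_{j\in\Gamma(i)}W_{ij}\rho(j,J)\le\mathbb E|J|=\tau_i\le8 .$$
By Markov's inequality, with probability at least $1/2$ we have
$$|J|+\sum_{j\in\Gamma(i)}W_{ij}\rho(j,J)\le32. \tag{1}$$
Fix such a set $J$ and put $J_i=J$.

It remains to pass from the set $J$ to its nearest node. Let $j\in\Gamma(i)\setminus J$. By Dirichlet's principle, $1/\rho(j,J)$ is the minimum of $\varphi^\top L_{W[R]}\varphi$ over all $\varphi$ with $\varphi_j=0$ and $\varphi=1$ on $J$. For $h\in J$, let $\varphi^h$ be a corresponding minimizer for the set $\{h\}$, with values in $[0,1]$. The pointwise maximum of the $\varphi^h$ is admissible for $J$. On each edge, its squared difference is at most the sum of the squared differences of the $\varphi^h$. Therefore
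$$\frac1{\rho(j,J)}\le\sum_{h\in J}\frac1{\rho(j,h)},\qquad\text{and so}\qquad\min_{h\in J}\rho(j,h)\le|J|\,\rho(j,J).$$
The product of the two summands in (1) is at most $16^2=256$, which proves the claim. ∎

Lemma 3.2 treats each node of $D$ separately. We need many of these nodes to be rerouted at the same time, using none of their own edges. We select them by the barrier method of Batson, Spielman and Srivastava [1], in a form for matrices of higher rank (cf. [3]).

**Lemma 3.3 (Elimination).** *Let $W$ be as in Lemma 3.2, with $k\ge1024$. There is a set $U\subseteq A$ with $|U|\ge k/1024$ and, for every $i\in U$, a map $\pi_i:\Gamma(i)\to\Gamma(i)$ taking at most $32$ values, such that for all $S$,*
$$\sum_{i\in U}\sum_{j\in\Gamma(i)}W_{ij}\,\bigl|1_S(j)-1_S(\pi_i(j))\bigr|\le2^{13}\operatorname{cut}_{W[A\setminus U]}(S). \tag{2}$$

*Proof.* Take $R$, $D$ and the sets $J_i$ from Lemma 3.2. Put $m=|D|\ge64$ and $L=L_{W[R]}$. For $i\in D$, divide $\Gamma(i)$ into at most $32$ groups by assigning each node to a $\rho$-nearest node of $J_i$. Each group lies in one component of $W[R]$.

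A *choice* $\pi$ for $i$ selects one center in each group and maps every node to the center of its group. Define symmetric matrices $M_i^\pi$ and $K_i$ by
$$\varphi^\top M_i^\pi\varphi=\sum_{j\in\Gamma(i)}W_{ij}(\varphi_j-\varphi_{\pi(j)})^2,\qquad
\varphi^\top K_i\varphi=\sum_{j\in\Gamma(i)}W_{ij}(\varphi_j-\bar\varphi_j)^2,$$
where $\bar\varphi_j$ is the mean of $\varphi$ on the group of $j$, weighted by row $i$ of $W$. The mean minimizes the weighted sum of squared deviations, so
$$K_i\preceq M_i^\pi\qquad\text{and}\qquad K_i\preceq L_{W[\{i\}]}. \tag{3}$$
If each center is drawn from its group with probability proportional to its weight, expanding the squares around the mean gives
$$\mathbb E\,M_i^\pi=2K_i. \tag{4}$$

Let $K=\sum_{i\in D}K_i$. If $K=0$, all groups are singletons and we can take $U=D$. So let $K\neq0$. All $K_i$ and $M_i^\pi$ vanish on $\ker L$. We restrict them to $(\ker L)^\perp$, where $L$ is positive definite. For a positive definite matrix $H$ on this space, put $\Phi(H)=\operatorname{tr}(KH^{-1})$.

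For the choice with centers $J_i$ we have
$$\operatorname{tr}(M_i^\pi L^{-1})=\sum_{j\in\Gamma(i)}W_{ij}\,\rho(j,\pi(j))\le256.$$
Together with (3), this gives $\Phi(2^{12}L)\le m/16$.

Start with $H=2^{12}L$ and $U=\emptyset$, and put $\delta=16/m$. In each step we add a node $i\in D\setminus U$ to $U$, fix a choice $\pi_i$, and replace $H$ by $H+\delta K-M_i^{\pi_i}$. We claim that, as long as $|U|\le m/2$, this can be done so that $H$ stays positive definite and $\Phi(H)$ does not increase.

Let $P=(H+\delta K)^{-1}$ and $\gamma=\operatorname{tr}(KPKP)>0$. If $0\preceq M\preceq\alpha P^{-1}$ with $\alpha<1$, then
$$P+PMP\ \preceq\ (P^{-1}-M)^{-1}\ \preceq\ P+\frac{PMP}{1-\alpha}. \tag{5}$$
This follows by applying $1+\lambda\le(1-\lambda)^{-1}\le1+\lambda/(1-\alpha)$ to the eigenvalues $\lambda\in[0,\alpha]$ of $P^{1/2}MP^{1/2}$. Since $H$ is positive definite, the left inequality applies to $M=\delta K$ and yields
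$$\operatorname{tr}(KP)+\delta\gamma\le\Phi(H). \tag{6}$$

For $i\in D\setminus U$ and a choice $\pi$, put $\alpha_i^\pi=\operatorname{tr}(M_i^\pi P)$ and $\beta_i^\pi=\operatorname{tr}(KPM_i^\pi P)$. By (4) and (6),
$$\sum_{i\in D\setminus U}\mathbb E\left[\alpha_i^\pi+\frac{\beta_i^\pi}{\delta\gamma}\right]\le2\operatorname{tr}(KP)+\frac2\delta\le\frac m4 .$$
The sum has at least $m/2$ terms. Hence, some $i$ and $\pi$ satisfy $\alpha_i^\pi+\beta_i^\pi/(\delta\gamma)\le1/2$. Then $M_i^\pi\preceq\frac12P^{-1}$, so the new matrix $P^{-1}-M_i^\pi$ is positive definite. By (5) and (6),
$$\Phi(P^{-1}-M_i^\pi)\le\operatorname{tr}(KP)+2\beta_i^\pi\le\operatorname{tr}(KP)+\delta\gamma\le\Phi(H).$$
This proves the claim.

We stop when $|U|=\lfloor m/32\rfloor\ge m/64\ge k/1024$. Put $M=\sum_{i\in U}M_i^{\pi_i}$. Since $H$ is positive definite and $\delta|U|\le1/2$, the first inequality of (3) gives
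$$M\preceq2^{12}L+\tfrac12K\preceq2^{12}L+\tfrac12M+\tfrac12\sum_{i\in D\setminus U}K_i .$$
This holds on the whole space, as all terms vanish on $\ker L$. The sets $R$ and $D\setminus U$ are disjoint subsets of $A\setminus U$. Rearranging and using the second inequality of (3), we obtain
$$M\preceq2^{13}L+\sum_{i\in D\setminus U}K_i\preceq2^{13}L_{W[A\setminus U]}.$$
Evaluating both sides at $1_S$ gives (2). ∎

We can now assemble the walk.

**Theorem 3.4 (Walks for Plans).** *There is a constant $c_1$ such that every plan $W$ of order $k$ has a $W$-walk from $0$ to $\partial W$ in $Z(2W)$ of length at most $c_1k$.*

*Proof.* Put $c_1=1024\,(32+2^{16}c_0)$. We discard isolated nodes and use induction on $k$. If $k<1024$, we shift $W_{ij}$ along each edge, which takes at most $k^2/4\le256k$ shifts.

Let $k\ge1024$. Transposing $W$ only changes the sign of all vectors involved, so we may assume $|A|\ge|B|$. Take $U$ and the maps $\pi_i$ from Lemma 3.3. Put $W'=W[A\setminus U]$ and $\varepsilon=2^{-15}$. The walk has three parts.

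First, apply the induction hypothesis to $W'/2$. This leads from $0$ to $\partial W'/2$ inside $Z(W')\subseteq Z(2W)$ with at most $c_1(k-k/1024)$ shifts.

Second, for each $i\in U$ and each value $h$ of $\pi_i$, shift the amount $\varepsilon\sum_{j:\pi_i(j)=h}W_{ij}$ from $i$ to $h$. These are at most $32k$ shifts along edges of $W$. At any moment of this part, let $I$ be the set of edges $(i,j)$ whose weights have occurred in these sums, and let $W_I$ be the restriction of $W$ to $I$. The current point is
$$\partial\left(\tfrac12W'+\varepsilon W_I\right)+z,\qquad\text{where}\quad z=\varepsilon\sum_{(i,j)\in I}W_{ij}\,(e_{\pi_i(j)}-e_j).$$
By (2), we have $|z(S)|\le\frac14\operatorname{cut}_{W'}(S)$ for all $S$. Theorem 2.1 gives $z=\partial F$ with $-W'/4\le F\le W'/4$. The current point is therefore $\partial X$, where $X=\frac12W'+F+\varepsilon W_I$ satisfies $0\le X\le W$. At the end of this part we have $W_I=W[U]$, and hence $\varepsilon W\le X\le W$.

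Third, Lemma 3.1 leads from this point to $\partial W$ with at most $2^{16}c_0k$ shifts.

In total, the length is at most $c_1(k-k/1024)+(32+2^{16}c_0)k=c_1k$. ∎

## 4 Application to Profit Sharing

Any two core payments of a network game are opposite corners of a translate of some $Z(W)$ that lies in the core.

**Lemma 4.1.** *Let $x,y$ be core payments of a network game, and let $A=\{i:x_i>y_i\}$ and $B=\{j:x_j<y_j\}$. There is a plan $W$ with $\partial W=y-x$ such that $x+Z(W)$ is contained in the core. If $y$ is the EA, then $y_i\ge y_j$ holds for every edge $(i,j)$ of $W$.*

*Proof.* Let $f$ and $g$ be maximum flows that induce $x$ and $y$. Then $g-f$ is a circulation. Decompose it into flows on simple cycles whose signs agree with $g-f$ on every edge. A cycle through $t$ lowers the flow on one edge $i\in A$ and raises it on one edge $j\in B$. The other cycles do not affect the payments.

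Let $h^{ij}$ be the sum of the cycle flows belonging to $(i,j)$, and let $W_{ij}$ be their total value. Then $\partial W=y-x$. For $0\le X\le W$, the flow
$$f+\sum_{W_{ij}>0}\frac{X_{ij}}{W_{ij}}\,h^{ij}$$
lies between $f$ and $g$ on every edge. Thus, it is a maximum flow, and it induces $x+\partial X$.

Now let $y$ be the EA, and suppose that $y_i<y_j$ for an edge $(i,j)$. The vector $y-W_{ij}(e_j-e_i)$ lies in $x+Z(W)$ and hence in the core. It pays less than $y$ to the set $T=\{h:y_h\ge y_j\}$. But $y(T)=v(T)$ by (EA), a contradiction. ∎

Canceling cycles in $W$ leaves a forest with the same value of $\partial$. This shows that $n-1$ equalizing shifts lead to the EA if the core may be left. Our main result says that a linear number also suffices inside the core.

**Theorem 4.2 (Linear Number of Shifts).** *There is an absolute constant $c$ such that, in every network game with $n$ players, any two core payments $x$ and $y$ are joined by a monotone walk in the core of length at most $cn$. If $y$ is the EA, all shifts of this walk are equalizing.*

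*Proof.* Take $W$ from Lemma 4.1 and apply Theorem 3.4 to $W/2$. We obtain a $W$-walk $z^0,\dots,z^\ell$ from $0$ to $\partial W/2$ in $Z(W)$ with $\ell\le c_1n$.

The map $z\mapsto\partial W-z$ preserves $Z(W)$. Hence, $\partial W-z^\ell,\dots,\partial W-z^0$ is a walk from $\partial W/2$ to $\partial W$ in $Z(W)$. It uses the same shifts in reverse order. We concatenate the two walks and add $x$. This gives a monotone walk from $x$ to $y$ in the core of length at most $2c_1n$.

Let $y$ be the EA, and let $z$ be the payment directly after a shift from $i$ to $j$. Monotonicity and Lemma 4.1 give $z_i\ge y_i\ge y_j\ge z_j$. Thus, the shift is equalizing. ∎

The theorem also applies to the net inflow vectors of any capacitated digraph on $n$ nodes. Let $\omega$ exceed the total capacity, and give every node a source edge of capacity $\omega$ and a sink edge of capacity $2\omega$. The payment to a node is then $\omega$ plus its net inflow. In particular, any two wealth distributions of a credit network with divisible payments (cf. [10]) are joined by $O(n)$ feasible payments, each of which may use several paths.

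**Lemma 4.3.** *Given maximum flows that induce $x$ and $y$, a randomized algorithm finds the walk of Theorem 4.2 with an expected polynomial number of arithmetic operations and $O(\log n)$ sparsifier computations.*

*Proof.* The plan is obtained by flow decomposition. The recursion of Theorem 3.4 has $O(\log n)$ levels with one sparsifier each.

In Lemma 3.2, the set $R$ is accepted with probability at least $1/16$ and each set $J$ with probability at least $1/2$. The values $\tau_i$ and all resistances are computed by matrix inversion. A random spanning forest can be sampled edge by edge with Kirchhoff's formula.

In Lemma 3.3, the quantity $\alpha_i^\pi+\beta_i^\pi/(\delta\gamma)$ is a sum with one term for each group. It is therefore minimized by choosing each center separately. ∎

Finally, we show that staying in the core does cost a constant factor.

**Theorem 4.4 (Lower Bound).** *For every $p\ge1$ there is a profit sharing graph with $n=3p+3$ players and a core payment $x$ such that every walk of equalizing shifts in the core from $x$ to the EA has length at least $4p=4(n-3)/3$.*

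*Proof.* We first turn an arbitrary plan $W$ of total weight $\omega>0$ into an exchange. The sellers are $A\cup\{i^*\}$ and the buyers are $B\cup\{j^*\}$, where $i^*$ and $j^*$ are new players. The trades are:

- the edges $(i,j)$ of $W$, with profit $W_{ij}$;
- the pairs $(i,j^*)$ for $i\in A$, with profit $2\omega$;
- the pair $(i^*,j^*)$, with profit $8\omega$.

Let $x$ split the last trade equally and give the profit of every other trade to its seller. The core payment $a=x+\partial W$ gives $4\omega$ to each of $i^*$ and $j^*$, exactly $2\omega$ to each player in $A$, and at most $\omega$ to each player in $B$. Each set $\{i:a_i\ge\lambda\}$ receives exactly the profit of its internal trades. By (EA), $a$ is the EA.

Along a walk of equalizing shifts in the core, $i^*$ and $j^*$ keep their payments. They cannot receive, since $4\omega$ is the largest entry. They cannot give to another player, since $v(\{i^*,j^*\})=8\omega$. Thus, $j^*$ never has a share in another trade, and the walk stays in $x+Z(W)$. It suffices to find a plan of order $3p+1$ for which every walk from $0$ to $\partial W$ in $Z(W)$, with arbitrary shifts, has length at least $4p$.

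Consider first the four-cycle
$$C=\begin{pmatrix}1&1\\2&2\end{pmatrix}.$$
The first shift of a walk from $0$ to $\partial C$ in $Z(C)$ leads to a point $\partial X$ with only two non-zero entries. Hence $X$ has a single edge, and the amount is at most the weight of this edge. This is less than the weighted degree of either end, so both ends take part in another shift. By the symmetry $z\mapsto\partial C-z$, the same holds for the last shift.

Suppose that there are at most three shifts. If the first and the last shift use different edges, at least three nodes have to take part in the middle shift, which is impossible. If they use the same edge, the other two nodes are changed only by the middle shift and must have equal weighted degrees. But the row sums of $C$ are $2$ and $4$, while both column sums are $3$. So four shifts are necessary.

Now let $W$ consist of the blocks $\mu C,\mu^2C,\dots,\mu^pC$, where $\mu>1$. The blocks share the node $g$ of their first row, and each has three *private* nodes. Suppose that for arbitrarily large $\mu$ there is a walk with fewer than $4p$ shifts. Charge each shift to the smallest $q$ such that it involves a private node of block $q$. Some block $q$ is charged at most three times.

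Merge all nodes except the private nodes of this block into $g$ by adding their entries, and divide by $\mu^q$. This maps $Z(W)$ onto $Z(C)$, and it maps each shift to a shift or to zero. A shift with non-zero image that is not charged to $q$ involves a private node of an earlier block. The entry of that node ranges over an interval of length at most $4\mu^{q-1}$, so the image has amount at most $4/\mu$.

Let $\mu\to\infty$ along a subsequence on which $q$ and the sequence of pairs are constant and the image amounts converge. Since $Z(C)$ is compact, such a subsequence exists, and the limit is a walk from $0$ to $\partial C$ in $Z(C)$ with at most three shifts. This is a contradiction. ∎

The same exchange explains why rerouting is needed in Theorem 4.2. Let $W$ be the all-ones $p\times p$ matrix, so that $n=2p+2$. If no buyer's share in any single trade may ever decrease, then each equalizing shift changes only one trade, and $p^2$ shifts are necessary. For large $p$, a walk of linear length therefore has to move the shares of individual trades back and forth, although every player's total payment is monotone.

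## 5 Outlook

For network games, the worst-case number of equalizing shifts needed to reach the EA inside the core is $\Theta(n)$. The constant in our upper bound is very large and has not been optimized, while the lower bound gives $4/3$. It would be interesting to narrow this gap. Our shifts may have fractional amounts even for integral data, and Lemma 4.1 relies on flow decomposition. We leave open whether a linear bound holds for integral equalizing shifts, and whether it holds for all convex games.
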